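\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[in]{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\let\epsilon\varepsilon
\newcommand{\rn}{\bm}
\newcommand{\df}{\stackrel{\text{def}}{=}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}

\title{High-arity Sample Compression via Disjoint Tuples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Coregliano and Opich used martingale concentration to show that high-arity sample compression implies high-arity PAC
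  learnability. We give a short proof that needs no concentration inequality, covers both the partite and the non-partite
  settings, and improves their explicit learning guarantees. We also show that an asymptotic estimate appended to their theorems
  is missing a squared logarithm, and we prove a corrected estimate of optimal order.
\end{abstract}

\section{Introduction}

Suppose that the labels of a large random sample can be recovered from a few of its points and a short message. Must the
recovered rule also be accurate on new points? For independent labeled examples, Littlestone--Warmuth~\cite{LW86} showed that it
must: sample compression implies probably approximately correct (PAC) learnability.

High-arity learning theory asks such questions about functions of $k$ variables. The learner draws independent points and sees a
label for every $k$-tuple formed from them, so the labeled examples overlap and are dependent. The works closest to ours are the
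following.
\begin{itemize}
\item In~\cite{LW86} (see also Floyd--Warmuth~\cite{FW95}), the case $k=1$ is proved by fixing the positions of the retained
  points and the message. An inaccurate reconstruction is unlikely to fit all of the other points, and a union bound over the
  positions and messages finishes the proof.
\item In~\cite{CM24}, Coregliano--Malliaris develop high-arity PAC learning in two settings. In the partite one, each variable
  has its own space and measure. In the non-partite one, all variables share a space and a measure.
\item In~\cite[Theorems~2.4 and~3.4]{CO26}, Coregliano--Opich prove that high-arity sample compression implies learnability in
  both settings. They bound the effect on the empirical loss of deleting the retained points, build a Doob martingale that
  exposes the other points, bound its increments and apply Azuma's Inequality, before taking the union bound. We know of no other
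  proof of their theorems.
\end{itemize}

In this work, we reprove these theorems with the same hypotheses, learner and explicit learning guarantees
(Theorems~\ref{thm:part} and~\ref{thm:nonpart}). The proof rests on one observation. A reconstruction with zero empirical loss
has zero loss on \emph{each} tuple, so we may ignore all tuples except a family of pairwise disjoint ones. These are independent,
and the Littlestone--Warmuth argument applies to them directly. This replaces all four steps preceding the union bound
in~\cite{CO26}. It also makes the exponent in the failure probability linear in the accuracy $\epsilon$ instead of quadratic
(Lemmas~\ref{lem:part} and~\ref{lem:nonpart}).

Each of the two theorems in~\cite{CO26} ends with an asymptotic estimate of order $\epsilon^{-2}$ for schemes of size about
$\sqrt{m}\ln m$. That estimate is false as stated, even if the learner may be changed. In Section~\ref{subsec:asymp} we give a
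counterexample and prove that the right order is $\epsilon^{-2}\ln^2(1/\epsilon)$. All other assertions of the two theorems are
proved in Sections~\ref{sec:part} and~\ref{sec:nonpart}.

\subsection{Other related work}

Obtaining independence from disjoint tuples is an idea of Hoeffding~\cite[\S5]{Hoe63}, who wrote a $U$-statistic as an average of
means of independent variables. It is a standard tool in the study of ranking~\cite{CLV08}, and related decompositions give
generalization bounds for other kinds of dependent data~\cite{RSS10}. Our proof combines this idea with that of~\cite{LW86}.
Since the empirical loss vanishes, one family of disjoint tuples is enough, and even Hoeffding's averaging is unnecessary.

\subsection{General notation}

We write $[m]\df\{1,\ldots,m\}$, and $([m])_s$ for the set of injections $[s]\to[m]$. This set has
$(m)_s\df m(m-1)\cdots(m-s+1)$ elements, and $S_k\df([k])_k$. The arity $k$ is a fixed positive integer, all point and label spaces
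are non-empty standard Borel spaces, and random objects are set in bold. Loss functions $\ell$ are non-negative and bounded, and
$B\df\lVert\ell\rVert_\infty$. We assume $B>0$, as otherwise every learner is perfect.

\section{Partite setting}
\label{sec:part}

We first recall the definitions of~\cite{CO26}, in lighter notation.

\begin{definition}[Partite setting]\label{def:part}
  Fix point spaces $X_1,\ldots,X_k$ and a label space $Y$.
  \begin{enumerate}
  \item A \emph{hypothesis} is a measurable map $H\colon\prod_i X_i\to Y$. A \emph{hypothesis class} is a set of hypotheses with
    a $\sigma$-algebra for which $(H,z)\mapsto H(z)$ is measurable.\footnote{Two further measurability conditions are imposed
    in~\cite{CO26}. Our proofs do not use them, and the classes in Proposition~\ref{prop:lower} satisfy them because they are
    standard Borel.}
  \item A \emph{labeled sample} $(x,y)$ of size $m$ consists of points $x^i_1,\ldots,x^i_m\in X_i$ for each part $i\in[k]$ and of
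    labels $y\in Y^{[m]^k}$. The label $y_\alpha$ belongs to the tuple $\alpha^*(x)\df(x^1_{\alpha_1},\ldots,x^k_{\alpha_k})$. A
    hypothesis $F$ supplies the labels $F^*_m(x)_\alpha\df F(\alpha^*(x))$.
  \item Given probability measures $\mu=(\mu_1,\ldots,\mu_k)$ on the point spaces, $\rn{x}\sim\mu^m$ means that the $km$ points
    $\rn{x}^i_j\sim\mu_i$ are drawn independently.
  \item A \emph{loss function} is a measurable map $\ell\colon(\prod_i X_i)\times Y\times Y\to\RR_{\geq0}$. The \emph{total loss}
    and the \emph{empirical loss} of $H$ are
    \begin{align*}
      L_{\mu,F}(H) & \df \EE_{\rn{z}\sim\mu^1}\bigl[\ell(\rn{z},H(\rn{z}),F(\rn{z}))\bigr], &
      L_{x,y}(H) & \df \frac{1}{m^k}\sum_{\alpha\in[m]^k}\ell\bigl(\alpha^*(x),H(\alpha^*(x)),y_\alpha\bigr),
    \end{align*}
    the latter being $0$ if $m=0$. We call $F$ \emph{realizable} in a class $\cH$ (with respect to $\mu$) if
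    $\inf_{H\in\cH}L_{\mu,F}(H)=0$. We call $(x,y)$ \emph{realizable} in $\cH$ if $\inf_{H\in\cH}L_{x,y}(H)=0$.
  \item A measurable map $\cA$ from labeled samples to a hypothesis class $\cH'$ is a \emph{$k$-PAC learner} for $\cH$ with
    \emph{learning guarantee} $m_0(\epsilon,\delta)$ if
    \[
      \PP_{\rn{x}\sim\mu^m}\Bigl[L_{\mu,F}\bigl(\cA(\rn{x},F^*_m(\rn{x}))\bigr)>\epsilon\Bigr]\leq\delta
    \]
    for all $\epsilon,\delta\in(0,1)$, all $\mu$, all realizable $F$ and all $m\geq m_0(\epsilon,\delta)$. The left-hand side is
    the \emph{failure probability}. The learner is \emph{proper} if $\cH'=\cH$.
  \end{enumerate}
\end{definition}

\begin{definition}[Partite compression schemes]\label{def:partcomp}
  A \emph{selection scheme} has, for each $m$, a \emph{selection size} $s_m\leq m$, a \emph{header size} $h_m\geq1$ and two
  measurable maps. The first assigns to each labeled sample $(x,y)$ of size $m$ a pair
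  \[
    (\sigma,\eta)\in\bigl(([m])_{s_m}\bigr)^k\times[h_m].
  \]
  The points $x^i_{\sigma_i(j)}$ ($i\in[k]$, $j\in[s_m]$) are called \emph{selected}. Together with the labels of the tuples made
  entirely of selected points, they form a sample $\sigma^\#(x,y)$ of size $s_m$. The second map, $\rho_m$, turns such a sample
  and a header $\eta$ into a member of a hypothesis class $\cH'$. The \emph{associated learner} is the composition
  \[
    \cA(x,y)\df\rho_m\bigl(\sigma^\#(x,y),\eta\bigr).
  \]
  The scheme is a \emph{compression scheme} for $\cH$ if $L_{x,y}(\cA(x,y))=0$ whenever $(x,y)$ is realizable in $\cH$. For
  finite $Y$, its \emph{bitlength} is $b_m\df\log_2h_m+s_m^k\log_2\lvert Y\rvert$.
\end{definition}

For the rest of this section, fix a compression scheme for $\cH$ with associated learner $\cA$, and let
\begin{align*}
  N_m & \df (m)_{s_m}^k\cdot h_m, &
  D_m & \df \ln h_m+k\cdot s_m\ln m.
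\end{align*}
Thus $N_m\leq e^{D_m}$ is the number of pairs $(\sigma,\eta)$. The next lemma contains the whole argument.

\begin{lemma}\label{lem:part}
  If $F$ is realizable in $\cH$ with respect to $\mu$, then for all $m\geq1$ and $\epsilon>0$,
  \[
    \PP_{\rn{x}\sim\mu^m}\Bigl[L_{\mu,F}\bigl(\cA(\rn{x},F^*_m(\rn{x}))\bigr)>\epsilon\Bigr]
    \leq N_m\exp\Bigl(-\frac{\epsilon}{B}(m-s_m)\Bigr).
  \]
\end{lemma}

\begin{proof}
  Let $\rn{y}\df F^*_m(\rn{x})$ and take $G_1,G_2,\ldots\in\cH$ with $L_{\mu,F}(G_j)\to0$. Then
  $\EE[\inf_jL_{\rn{x},\rn{y}}(G_j)]\leq\inf_jL_{\mu,F}(G_j)=0$. So almost surely the sample is realizable and
  $\cA(\rn{x},\rn{y})$ has zero empirical loss.

  Fix a pair $(\sigma,\eta)$, not depending on the sample, and let $\rn{H}\df\rho_m(\sigma^\#(\rn{x},\rn{y}),\eta)$. Condition on
  the points selected by $\sigma$, which determine $\rn{H}$. Form $r\df m-s_m$ disjoint tuples, the $j$th consisting of the $j$th
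  unselected point of each part. The losses of $\rn{H}$ on these tuples are conditionally independent, lie in $[0,B]$ and have
  mean $L_{\mu,F}(\rn{H})$. Hence each is zero with probability at most
  $1-L_{\mu,F}(\rn{H})/B\leq\exp(-L_{\mu,F}(\rn{H})/B)$. Zero empirical loss forces all $r$ of them to be zero, so averaging over
  the selected points gives
  \begin{equation}\label{eq:key}
    \PP\bigl[L_{\mu,F}(\rn{H})>\epsilon\text{ and }L_{\rn{x},\rn{y}}(\rn{H})=0\bigr]\leq e^{-\epsilon r/B}.
  \end{equation}
  The output of $\cA$ is always one of the $N_m$ hypotheses $\rn{H}$, so a union bound completes the proof.
\end{proof}

The theorem of Coregliano--Opich now follows by comparing exponents.

\begin{theorem}[{\cite[Theorem~2.4]{CO26}}]\label{thm:part}
  Suppose that $D_m=o(m)$, which holds in particular if $2\leq\lvert Y\rvert<\infty$ and $b_m=o(m/\ln m)$. Let
  $\theta_m\df1-(1-s_m/m)^k$. Then $\cA$ is a $k$-PAC learner for $\cH$, and a learning guarantee is given by the least
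  $m_0\geq1$ such that all $m\geq m_0$ satisfy\footnote{In~\cite{CO26} the first condition is printed as $\theta_m<\epsilon$, while
  the proof there uses $\theta_mB<\epsilon$. The printed version follows from ours. Indeed, if $\theta_m<\epsilon\leq\theta_mB$,
  then $s_m<m$, so $N_m\geq2^{s_m}$, and also $(\epsilon/B-\theta_m)^2\leq\theta_m\leq ks_m/m$. The left-hand side of the second
  condition is then at least $2^{s_m}e^{-s_m/2}\geq1>\delta$.}
  \begin{equation}\label{eq:part}
    \theta_mB<\epsilon
    \qquad\text{and}\qquad
    N_m\exp\left(-\frac{(\epsilon-\theta_mB)^2(m-s_m)}{2kB^2}\right)\leq\delta.
  \end{equation}
\end{theorem}

\begin{proof}
  If $2\leq\lvert Y\rvert<\infty$, then $D_m\leq k\cdot b_m\ln m$ for $m\geq3$, which proves the claim about bitlength. From
  $D_m=o(m)$ we get $s_m=o(m)$, $\theta_m\to0$ and $N_m=e^{o(m)}$, so $m_0$ exists.

  Let $m\geq m_0$. No total loss exceeds $B$, so we may assume $\epsilon<B$. Then $(\epsilon-\theta_mB)^2\leq\epsilon B$, and
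  by~\eqref{eq:part} the bound of Lemma~\ref{lem:part} is at most $\delta$.
\end{proof}

\section{Non-partite setting}
\label{sec:nonpart}

Here all $k$ entries of a tuple come from a single list of $m$ points. The only effect on the argument is that the unselected
points yield $\lfloor(m-s_m)/k\rfloor$ disjoint tuples instead of $m-s_m$.

\begin{definition}[Non-partite setting]
  Fix a point space $X$ and a label space $Y$.
  \begin{enumerate}
  \item A \emph{hypothesis} is a measurable map $X^k\to Y$, and a \emph{labeled sample} of size $m$ is a pair
    $(x,y)\in X^m\times Y^{([m])_k}$. An injection $\beta\colon[n]\to[m]$ determines a subsample $\beta^*(x,y)$ by
    $\beta^*(x)_i\df x_{\beta(i)}$ and $\beta^*(y)_\tau\df y_{\beta\circ\tau}$. A hypothesis $F$ supplies the labels
    $F^*_m(x)_\beta\df F(\beta^*(x))$ for $\beta\in([m])_k$.
  \item A \emph{loss function} is a measurable map $\ell\colon X^k\times Y^{S_k}\times Y^{S_k}\to\RR_{\geq0}$. For a probability
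    measure $\mu$ on $X$, the \emph{total loss} is
    \[
      L_{\mu,F}(H)\df\EE_{\rn{z}\sim\mu^k}\bigl[\ell(\rn{z},H^*_k(\rn{z}),F^*_k(\rn{z}))\bigr].
    \]
  \item An \emph{order choice} $\alpha$ picks an enumeration $\alpha_U\in([m])_k$ of every $k$-element set $U\subseteq[m]$. The
    corresponding \emph{empirical loss} is $0$ if $m<k$, and otherwise is
    \[
      L^\alpha_{x,y}(H)\df\binom{m}{k}^{-1}\sum_U\ell\bigl(\alpha_U^*(x),H^*_k(\alpha_U^*(x)),\alpha_U^*(y)\bigr).
    \]
    A sample is \emph{realizable} in $\cH$ if $\inf_{H\in\cH}L^\alpha_{x,y}(H)=0$ for every $\alpha$.
  \end{enumerate}
  Hypothesis classes, realizable hypotheses and $k$-PAC learners are defined as in Definition~\ref{def:part}.
\end{definition}

\begin{definition}[Non-partite compression schemes]
  A \emph{selection scheme} is as in Definition~\ref{def:partcomp}, except that $(\sigma,\eta)\in([m])_{s_m}\times[h_m]$ and
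  $\cA(x,y)\df\rho_m(\sigma^*(x,y),\eta)$. It is a \emph{compression scheme} for $\cH$ if $L^\alpha_{x,y}(\cA(x,y))=0$ for all
  realizable $(x,y)$ and all $\alpha$. For finite $Y$, its \emph{bitlength} is $b_m\df\log_2h_m+(s_m)_k\log_2\lvert Y\rvert$.
\end{definition}

Fix a compression scheme for $\cH$ with associated learner $\cA$. In this setting we let
\begin{align*}
  N_m & \df (m)_{s_m}\cdot h_m, &
  D_m & \df \ln h_m+s_m\ln m,
\end{align*}
so that $N_m\leq e^{D_m}$ again counts the pairs $(\sigma,\eta)$.

\begin{lemma}\label{lem:nonpart}
  If $F$ is realizable in $\cH$ with respect to $\mu$, then for all $m\geq k$ and $\epsilon>0$,
  \[
    \PP_{\rn{x}\sim\mu^m}\Bigl[L_{\mu,F}\bigl(\cA(\rn{x},F^*_m(\rn{x}))\bigr)>\epsilon\Bigr]
    \leq N_m\exp\left(-\frac{\epsilon}{B}\left\lfloor\frac{m-s_m}{k}\right\rfloor\right).
  \]
\end{lemma}

\begin{proof}
  Let $\rn{y}\df F^*_m(\rn{x})$. The first paragraph of the proof of Lemma~\ref{lem:part}, applied to each of the finitely many
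  order choices, shows that the sample is almost surely realizable. Fixing an order choice $\alpha$, we therefore have
  $L^\alpha_{\rn{x},\rn{y}}(\cA(\rn{x},\rn{y}))=0$ almost surely.

  Fix $(\sigma,\eta)$ and condition on the selected points, which determine $\rn{H}\df\rho_m(\sigma^*(\rn{x},\rn{y}),\eta)$. Take
  $r\df\lfloor(m-s_m)/k\rfloor$ disjoint $k$-element sets $U$ of unselected indices. Their tuples $\alpha_U^*(\rn{x})$ are
  conditionally independent with law $\mu^k$. So the corresponding $r$ summands of $L^\alpha_{\rn{x},\rn{y}}(\rn{H})$ are
  conditionally independent, lie in $[0,B]$ and have mean $L_{\mu,F}(\rn{H})$. This gives~\eqref{eq:key} with
  $L^\alpha_{\rn{x},\rn{y}}$ in place of $L_{\rn{x},\rn{y}}$, and we conclude by a union bound over the $N_m$ pairs.
\end{proof}

\begin{theorem}[{\cite[Theorem~3.4]{CO26}}]\label{thm:nonpart}
  Suppose that $D_m=o(m)$, which holds in particular if $2\leq\lvert Y\rvert<\infty$ and $b_m=o(m/\ln m)$. For $m\geq k$, let
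  $\theta_m\df1-(m-s_m)_k/(m)_k$. Then $\cA$ is a $k$-PAC learner for $\cH$, and a learning guarantee is given by the least
  $m_0\geq k$ such that all $m\geq m_0$ satisfy
  \begin{equation}\label{eq:nonpart}
    \theta_mB<\epsilon
    \qquad\text{and}\qquad
    N_m\exp\left(-\frac{(\epsilon-\theta_mB)^2(m-s_m)}{2k^2B^2}\right)\leq\delta.
  \end{equation}
\end{theorem}

\begin{proof}
  If $2\leq\lvert Y\rvert<\infty$, then $(s_m)_k\geq s_m-k$ gives $D_m\leq(b_m+k)\ln m$ for $m\geq3$, which proves the claim about
  bitlength. As before, $s_m=o(m)$, $\theta_m\to0$ and $N_m=e^{o(m)}$, so $m_0$ exists.

  Let $m\geq m_0$ and assume, as we may, that $\epsilon<B$. Then $\theta_m<1$, so $m-s_m\geq k$ and
  $\lfloor(m-s_m)/k\rfloor\geq(m-s_m)/(2k)$. Since also $(\epsilon-\theta_mB)^2\leq\epsilon B$, the bound of
  Lemma~\ref{lem:nonpart} is at most $\delta$ by~\eqref{eq:nonpart}.
\end{proof}

\section{Discussion and final remarks}

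The proof that compression implies learnability is complete. It remains to correct the asymptotic estimate of~\cite{CO26} and to
say where our argument stops.

\subsection{What about the asymptotic estimate?}
\label{subsec:asymp}

To treat both settings at once, let $(p,q)\df(k,1)$ in the partite setting and $(p,q)\df(1,k)$ in the non-partite one, and put
$t\df qB/\epsilon$. The last assertion of~\cite[Theorems~2.4 and~3.4]{CO26} is that $D_m\leq(1+o(1))\sqrt{2pm}\,\ln m$ yields a
learning guarantee of at most
\begin{equation}\label{eq:claimed}
  (1+o(1))\cdot2pt^2\cdot\max\{1,\ln(1/\delta)\}
  \qquad(\epsilon\to0).
\end{equation}
Its derivation discards the term $D_m/m$, which tends to $0$ but need not be small compared with $\epsilon^2$ at these sample
sizes. Our lemmas give two repairs. The case $j=1$ below keeps the hypothesis and replaces the $1$ inside the maximum by
$4\ln^2t$. The case $j=0$ gives exactly~\eqref{eq:claimed}, once $\ln m$ is removed from the assumed bound on $D_m$.

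\begin{proposition}\label{prop:upper}
  Let $j\in\{0,1\}$ and suppose that $D_m\leq(1+o(1))\sqrt{2pm}\,(\ln m)^j$. Then $\cA$ has a learning guarantee of at most
  \[
    (1+o(1))\cdot2pt^2\cdot\max\bigl\{(2\ln t)^{2j},\ln(1/\delta)\bigr\}
    \qquad(t\to\infty).
  \]
  The error term depends only on $t$, $k$ and the error term in the hypothesis.
\end{proposition}

\begin{proof}
  Fix $c>1$ and let $M\df2pc^2t^2(2\ln t)^{2j}$. The function $m\mapsto t\sqrt{2p/m}\,(\ln m)^j$ decreases for $m\geq e^2$, and its
  value at $M$ tends to $1/c$ as $t\to\infty$. So, uniformly over $m\geq M$, we have $D_m\leq(1/c+o(1))m/t$ and
  $s_m\leq D_m=o(m)$. By Lemma~\ref{lem:part} or~\ref{lem:nonpart}, the failure probability is at most
  \[
    \exp\left(D_m-\frac{m-s_m-q}{t}\right)
    \leq\exp\left(-\Bigl(1-\frac1c-o(1)\Bigr)\frac{m}{t}\right)
    \leq\exp\left(-\frac{m}{2pt^2}\right)
  \]
  for large $t$. This is at most $\delta$ if also $m\geq2pt^2\ln(1/\delta)$. As $c>1$ was arbitrary, the result follows.
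\end{proof}

For $j=1$, no learner can avoid the squared logarithm in general. The example uses a loss that accepts many answers at each point
(see~\cite{HMPSW26} for a study of learning with several correct answers). Its analysis consists of a standard random covering and
a standard no-free-lunch argument.

\begin{proposition}\label{prop:lower}
  For every $k$ and in both settings, there are a class $\cH$, a loss with $B=1$ and a compression scheme for $\cH$ with
  $D_m\leq(1+o(1))\sqrt{m}\ln m$ such that the following holds. For each fixed $\delta\in(0,1)$ and all sufficiently small
  $\epsilon$, every learning guarantee of every $k$-PAC learner for $\cH$ exceeds $\ln^2(1/\epsilon)/(36\epsilon^2)$.
\end{proposition}

\begin{proof}
  We begin with $k=1$, where the settings coincide. Choose integers $2\leq d_1\leq d_2\leq\cdots$ with
  $d_x=(2+o(1))\sqrt{x}/\ln x$. Let $X\df\{1,2,\ldots\}$, $Y\df\ZZ$, $\cH\df\prod_{x\in X}[d_x]$ and $\cH'\df\ZZ^X$, with the
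  product $\sigma$-algebras. Define
  \[
    \ell(x,y,y')\df
    \begin{cases}
      0, & \text{if $y=y'$ or $-y\in[d_x]\setminus\{y'\}$},\\
      1, & \text{otherwise}.
    \end{cases}
  \]
  Thus a guess is accepted if it names the label, or if it correctly rules out one of the $d_x$ candidates. A sample is
  realizable exactly when it is labeled by a member of $\cH$.

  \emph{The scheme.} Given $m\geq1$, let $W\df\{x\mid d_x\leq m\}$, so that $\lvert W\rvert=O(m^3)$, and let
  \begin{align*}
    P & \df \prod_{x=1}^m(1-1/d_x), &
    T & \df (m\lvert W\rvert+1)^m, &
    u & \df \lfloor(\ln T)/P\rfloor+1.
  \end{align*}
  Say that $G\in\prod_{x\in W}[d_x]$ \emph{avoids} a sample if $G(x_i)\neq y_i$ whenever $x_i\in W$. Since $d_x$ is
  non-decreasing, a uniformly random $G$ avoids a given realizable sample of size $m$ with probability at least $P$. Only the
  entries with $x_i\in W$ matter, and there are at most $T$ possibilities for these. As $Te^{-uP}<1$, there are $G_1,\ldots,G_u$
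  such that every realizable sample of size $m$ is avoided by some $G_a$.

  The scheme selects no points. Its header records such an $a$ and a value $v\in[m+1]$ that is not a label of the sample (on
  non-realizable samples the header is arbitrary). The reconstruction equals $-G_a$ on $W$ and $-v$ elsewhere, and so has zero
  empirical loss. These maps have countable domains, hence are measurable. Finally,
  \[
    D_m=\ln\bigl((m+1)u\bigr)\leq\ln(1/P)+O(\ln m)
    =(1+o(1))\sum_{x=1}^m\frac{\ln x}{2\sqrt{x}}
    =(1+o(1))\sqrt{m}\ln m.
  \]

  \emph{The lower bound.} Fix a learner and a sample size $m$. Let $\mu$ be uniform on $[2m]$ and let $\rn{F}\in\cH$ have
  independent uniform values. Condition on the labeled sample, which determines the output. At least $m$ points of $[2m]$ are
  unseen, and their labels remain independent and uniform. Every guess at $x$ has loss $1$ against some label in $[d_x]$. So the
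  losses at the unseen points are independent, lie in $[0,1]$ and have mean at least $1/d_{2m}$ each. Their sum has mean
  $\lambda\geq m/d_{2m}$ and variance at most $\lambda$. By Chebyshev's Inequality, it exceeds $\lambda/2$ with probability at
  least $1-4/\lambda$.

  By averaging, there is a fixed $F\in\cH$ for which the total loss exceeds $1/(4d_{2m})$ with probability at least
  $1-4d_{2m}/m=1-o(1)$. For $m=\lceil\ln^2(1/\epsilon)/(36\epsilon^2)\rceil$ and $\epsilon\to0$, we have
  $1/(4d_{2m})=(3/\sqrt{8}+o(1))\epsilon>\epsilon$. Hence the failure probability at this sample size eventually exceeds $\delta$.

  \emph{Higher arity.} In the partite setting, take $X_1\df X$ and let the other point spaces be singletons. In the non-partite
  setting, regard members of $\cH$ and $\cH'$ as functions of the first of $k$ variables and use the loss
  $\frac{1}{k!}\sum_{\pi\in S_k}\ell(x_{\pi(1)},y_\pi,y'_\pi)$. Realizable samples are those with $y_\beta=F(x_{\beta(1)})$ for
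  some $F\in\cH$, so the same scheme works. The lower bound is also unchanged if the loss of an output $H$ at $x$ is read as
  $\EE_{\rn{z}\sim\mu^{k-1}}[\ell(x,H(x,\rn{z}),\rn{F}(x))]$.
\end{proof}

\subsection{Exact versus approximate compression}

For $s_m<m$, Lemma~\ref{lem:part} says that with probability at least $1-\delta$ the total loss is at most
\[
  B\cdot\frac{\ln N_m+\ln(1/\delta)}{m-s_m},
\]
whereas~\eqref{eq:part} gives a bound involving the square root of this fraction. The same comparison holds in the non-partite
setting, with denominator $\lfloor(m-s_m)/k\rfloor$. Both the better rate and the shorter proof come from the requirement that the
empirical loss be exactly zero.

The approximate and agnostic schemes of David--Moran--Yehudayoff~\cite{DMY16} relax this requirement. Their high-arity versions
lie outside the theorems considered here, but are sketched in~\cite[\S4.2]{CO26}. For such schemes~\eqref{eq:key} is not enough,
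and deviation bounds such as those of~\cite{CO26} remain useful.

\end{document}
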